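\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tinyd}{2^{-\Omega(d)}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Adv}{Adv}

\title{A Cryptographic Perspective on Learning Shallow and Symmetric Networks from Exact Labels}
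\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-hidden-layer ReLU networks of polynomial size and norm can be learned from polynomially many examples. Whether they can be learned in polynomial time has remained open in the most benign setting, with Gaussian inputs and exact labels. Known hardness results against general algorithms need either label noise or a second hidden layer. In this work we show that they cannot, unless Learning with Errors is easy. We construct networks with polynomially bounded rational weights and biases on which no efficient learner does noticeably better than a constant predictor. This holds even if the learner may read each label to any precision and is also given the gradient at each example. The network is a cascade of periodic ridge functions, in which the finer terms act as pseudorandom noise that hides the coarser ones. As a consequence, both adaptive classes in the Zweig--Bruna hierarchy of symmetric networks are hard to learn, and the larger one is hard already for sets of uniform random scalars.
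\end{abstract}

\section{Introduction}

A neural network that adapts its features can need far less data than a kernel method. For shallow networks this is captured by the variation norm, whose balls have polynomial sample complexity in any dimension \cite{Bac17}. Zweig and Bruna \cite{ZB20} carried this picture over to functions of sets of arbitrary size. They obtained three spaces $\cS_3\subset\cS_2\subset\cS_1$ of increasing adaptivity, showed that even the largest generalizes well in realizable regression, and left its computational cost open.

Behind their question lies a basic one about networks on vectors. Suppose that $x$ is a standard Gaussian and that its label is exactly $\sum_{j\le k}c_j\max(0,\ip{w_j}{x}+b_j)$, with polynomially bounded weights. Can one learn to predict the label in polynomial time? Exact labels make lower bounds delicate. For example, a single periodic neuron is cryptographically hard to learn under slight noise, yet lattice reduction recovers it in polynomial time once the noise is removed \cite{SZB21}.

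In this work we answer both questions negatively, under the standard assumption of lattice cryptography. The main obstacle is the amount of information in an exact label. If the weights are rational, the label is a rational combination of $1$ and the coordinates of $x$, and finding such combinations is what lattice reduction does well. One must therefore expect the learner to know the gradient at every example, and the gradient of a ridge function points along its hidden direction. We build networks whose value and gradient are \emph{jointly} pseudorandom.

\paragraph{Summary of Contributions:}
We prove that one-hidden-layer ReLU networks with polynomial size and weights are hard to learn from exact labels under Gaussian inputs (Theorem~\ref{thm:main} and Corollary~\ref{cor:learn}). The result covers arbitrary algorithms and hypotheses, allows access to gradients, and rules out any inverse-polynomial improvement over a constant predictor. Under the subexponential form of the assumption, networks with $k$ neurons need time $2^{k^{\Omega(1)}}$. We then prove hardness for $\cS_2$ on Gaussian sets of any polynomially bounded sizes, and for $\cS_1$ on sets of uniform points in $[0,1]$ (Theorem~\ref{thm:sets}).

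\paragraph{Related Work}
For arbitrary input distributions, hardness of shallow networks follows from that of intersections of halfspaces \cite{KS09}. For Gaussian inputs, superpolynomial lower bounds hold against correlational statistical queries \cite{GGJ20,DKKZ20}, a model that excludes lattice reduction. On the algorithmic side, bias-free networks can be learned in time exponential in a power of $k$ \cite{DK24,CN24}, and norm-bounded networks in time exponential in a power of the norm \cite{GKKT17}. Polynomial time is possible with positive output weights \cite{Zhe26}, and for arbitrary one-hidden-layer networks if the learner may choose the inputs \cite{CKM21}.

Two lines of work come closest to ours. The first keeps one hidden layer and adds noise. Building on \cite{BRST21,SZB21}, Li, Zadik and Zampetakis \cite{LZZ25} prove lattice-based hardness with small Gaussian label noise. The second keeps exact labels and adds depth. Daniely and Vardi \cite{DV21} introduced this approach, and Chen, Gollakota, Klivans and Meka \cite{CGKM22} brought it down to two hidden layers. There the extra layer suppresses the label wherever the reduction cannot compute it. With ReLU test functions, $\cS_1$ restricted to singletons contains two-hidden-layer networks, so these results already bear on that special case. Neither line covers one hidden layer with exact labels.

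We borrow several tools. Rounding as a substitute for noise is due to \cite{BPR12}, and shifting a sample to encode a function of the secret is due to \cite{ACPS09}. The passage from uniform to Gaussian inputs follows \cite{GVV22,Pei10}. Hiding a direction by Gauss--Hermite quadrature and a matching deficit of variance comes from \cite{DKS17}, and Lemma~\ref{lem:markov} is an instance of Markov's classical moment problem \cite{KN77}. To our knowledge, the cascade and the simulation of gradients are new.

\paragraph{Roadmap:}
Section~\ref{sec:prelim} fixes the learning model and the assumption. Section~\ref{sec:construct} builds the hard networks in four steps. Section~\ref{sec:main} states the main result, and Section~\ref{sec:sets} applies it to symmetric functions. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

Let $\sigma(t)=\max(0,t)$, and write $\tilde x=(x,1)$ for $x\in\R^d$. A \emph{network} and its \emph{affine piece} at $x$ are
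\[
f(x)=\sum_{j=1}^k c_j\,\sigma(\ip{w_j}{\tilde x}),\qquad
\theta_f(x)=\sum_{j=1}^k c_jw_j\,\mathbf 1\{\ip{w_j}{\tilde x}>0\}\in\R^{d+1}.
\]
Thus $f(x)=\ip{\theta_f(x)}{\tilde x}$, and almost everywhere the first $d$ coordinates of $\theta_f(x)$ are $\nabla f(x)$. Given $x$, knowing $\theta_f(x)$ amounts to knowing the exact label and gradient.

Fix a constant $C$ and let $R=d^C$. A \emph{smoothed input distribution} is the law of a pair $(\xi,x)$ with
\[
x=x_0(\xi)+G,\qquad \|x_0(\xi)\|\le R,\qquad G\sim\cN(0,I_d)\text{ independent of }\xi,
\]
where $\xi$ and $x_0(\xi)$ can be sampled in time $\poly(d)$. The variable $\xi$ is side information shown to the learner. The standard Gaussian is the case $x_0=0$. Let $\B$ be the ball of radius $R+3\sqrt d$, which contains $x$ with probability $1-\tinyd$. Throughout, $d$ is sufficiently large.

A learner receives independent examples and outputs any predictor $\hat f(\xi,x)$. Its running time includes the time to evaluate $\hat f$. It may read the binary expansion of any real number as far as it likes, at unit cost per bit. Algorithms are randomized and may be non-uniform. As usual, we describe reductions in real arithmetic, to be carried out with $\poly(d,T)$ bits against a time-$T$ algorithm. Two distributions are \emph{close} if their total variation distance is $\tinyd$.

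\subsection{Convex Networks on Points and Measures}

We recall the spaces of \cite{Bac17,ZB20}. Let points $u\in\R^p$ lie in a domain of radius $\varrho$, put $\tilde u=(u,\varrho)$, and fix $\alpha\in\{1,2\}$. A test function has the form
\[
\phi(u)=\int_{\mathbb S^p}\sigma(\ip{w}{\tilde u})^\alpha\,\nu(dw).
\]
Its norm $\gamma_1(\phi)$ is the infimum of $\|\nu\|_{\mathrm{TV}}$ over such representations. Its norm $\gamma_2(\phi)$ is the infimum of $\|d\nu/d\kappa\|_{L_2(\kappa)}$, where we take $\kappa$ uniform on the sphere.

A set is identified with its empirical measure $\mu$. For $i=1,2$, the space $\cS_i$ consists of the functions $\mu\mapsto\int\sigma(\ip{\phi}{\mu})\chi(d\phi)$ with $\chi$ supported on $\{\gamma_i\le1\}$, normed by the infimum of $\|\chi\|_{\mathrm{TV}}$. We only need the bound
\begin{equation}\label{eq:norm}
\Big\|\sum_j c_j\,\sigma(\ip{\phi_j}{\cdot})\Big\|_{\cS_i}\le\sum_j|c_j|\,\gamma_i(\phi_j).
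\end{equation}
The space $\cS_3\subset\cS_2$ is the kernel space obtained by fixing a distribution of test functions.

\subsection{Learning with Errors and Rounding}

In Learning with Errors (LWE) with binary secrets, a uniform $s'\in\{\pm1\}^{d-1}$ is drawn once. The task is to distinguish samples $(A,\ip{s'}{A}+e\bmod q)$ from uniform samples. Here $A$ is uniform in $\Z_q^{d-1}$, and the integer noise $e$ has a fixed law on $[-\Delta,\Delta]$.

\begin{assumption}\label{ass:lwe}
For every $c$ there are a noise law and a modulus $d^c(\Delta+d)\le q\le2^d$ for which every polynomial-time algorithm has advantage $d^{-\omega(1)}$.
\end{assumption}

This follows from standard LWE with polynomial modulus \cite{BLP13,Mic18}. It therefore follows from the worst-case quantum hardness of approximating the length of the shortest lattice vector within every polynomial factor \cite{Reg09}. The \emph{subexponential form} of the assumption asks for some $c>0$ and $2^{d^c}(\Delta+d)\le q\le 2^d$ such that time $2^{d^c}$ gives advantage at most $2^{-d^c}$.

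We work with a version that has no parameters. Let $\T=\R/\Z$, and let $\sq:\T\to\{\pm1\}$ equal $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. Let $\cK=\{s\in\{\pm1\}^d:s_1=1\}$. In the \emph{rounding problem}, a uniform $s\in\cK$ is drawn once, and each sample is a pair $(a,b)$ with $a$ uniform in $\T^d$. In the \emph{planted} case $b=\sq(\ip{s}{a})$. In the \emph{null} case $b$ is an independent uniform sign. Let $\Adv(T)$ be the best distinguishing advantage in time $T$.

\begin{proposition}\label{prop:lwr}
$\Adv(T)\le\Adv_{\mathrm{LWE}}(\poly(d,T))+5T(\Delta+d)/q$.
\end{proposition}

A \emph{source} draws its secrets once and then produces independent samples. For two sources, write $\cP\approx\cQ$ if every time-$T$ algorithm distinguishes them with advantage at most
\begin{equation}\label{eq:approx}
\poly(d)\,\Adv(\poly(d,T))+\poly(d,T)\,\tinyd .
\end{equation}
This relation is preserved by efficient processing of the samples, and by chains of $\poly(d)$ steps with uniform constants.

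\section{From Noisy to Exact Labels}\label{sec:construct}

We first show that one weak ridge function, observed through suitable noise, is indistinguishable from slightly more noise. Repeating this step amplifies an exponentially small amount of noise until it accounts for the whole network. The initial noise is so small that the network can supply it.

\subsection{A Periodic Profile}

The slope of each ridge function should look Gaussian and independent of its value. Here $Z_0$ is a standard Gaussian and $U$ is uniform on $[0,1]$.

\begin{proposition}\label{prop:profile}
There are a continuous piecewise linear $\psi:\T\to[0,1]$, with $\psi(0)=0$ and $O(d^2)$ pieces, and a number $2\le\ell=O(d^{3/2})$, such that $g=\psi'/\ell$ satisfies $|g|\le3\sqrt d$ and
\[
\int_\T g(t)^k\,\psi(t)^l\,dt=\E[Z_0^k]\,\E[U^l]\qquad\text{for all }0\le k,l\le 2d.
\]
\end{proposition}

\subsection{Trading One Ridge Function for Noise}

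Set
\[
\eta=d^{-6},\qquad \beta=\frac{1-\sqrt{1-\eta^2}}{d}\in\big[\tfrac12d^{-13},\,d^{-13}\big].
\]
For $s\in\cK$ and $\bar s=s/\sqrt d$, this gives $(I-\beta ss^\top)^2=I-\eta^2\bar s\bar s^\top$. Let $a$ be uniform in $\T^d$ and $Z\sim\cN(0,I_d)$, with $a,Z,Z_0,U$ independent. Define two laws of a triple $(a,z,y)$:
\begin{align*}
\cP_s:&\quad z=\eta\,g(\ip{s}{a})\,\bar s+(I-\beta ss^\top)Z, && y=8\eta\,\psi(\ip{s}{a})+Z_0,\\
\cP_0:&\quad z=Z, && y=8\eta\,U+Z_0 .
\end{align*}
Under $\cP_s$, the vector $z$ is a noisy gradient and $y$ is a noisy value. The noise in $z$ lacks exactly the variance that the gradient adds along $s$.

\begin{proposition}\label{prop:step}
There is a polynomial-time procedure that reads at most $d$ samples of the rounding problem and outputs a triple $(a,z,y)$. Its law is close to $\cP_s$ in the planted case with secret $s$, and close to $\cP_0$ in the null case.
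\end{proposition}

The procedure does not know $s$, so it cannot add a multiple of $s$ to $z$. It forms a bounded unbiased estimate of the density of $\cP_s$ and uses rejection sampling.

\subsection{The Cascade}

Let $K=\lceil2d/\beta\rceil$, and draw independent uniform secrets $s^{(1)},\dots,s^{(K)}\in\cK$. Define
\[
A_0=I,\qquad A_t=A_{t-1}\big(I-\beta s^{(t)}s^{(t)\top}\big),\qquad \rho_t=(1-\beta)^t,\qquad B_t=A_t/\rho_t .
\]
With $\omega=2\sqrt d$ and $\lambda=\eta/(\omega\ell\sqrt d)$, the ridge functions are
\begin{equation}\label{eq:ridge}
F_t(x)=\lambda\rho_{t-1}\,\psi\big(\omega\ip{B_{t-1}s^{(t)}}{x}\big),\qquad t=1,\dots,K.
\end{equation}
The matrix $A_tA_t^\top$ is the gradient covariance that remains to be supplied after $t$ terms. Tilting each direction by $B_{t-1}$ lets the later terms leave the deficit of variance that the earlier ones require.

For $0\le t\le K$, let $\cH_t$ be the source with samples
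\[
\Big(\xi,\ x,\ \ \sum_{j\le t}\nabla F_j(x)+A_tZ,\ \ \sum_{j\le t}F_j(x)+V_t\Big),
\qquad V_t=\lambda\sum_{j=t+1}^{2K}\rho_{j-1}U_j .
\]
Here $(\xi,x)$ follows a smoothed input distribution, and $Z$ and the uniform variables $U_j\in[0,1]$ are drawn afresh for each sample. Since $\rho_K\le e^{-2d}$, the source $\cH_K$ reveals the gradient and value of $F=\sum_tF_t$ up to exponentially small noise. The source $\cH_0$ pairs the input with pure noise.

\begin{proposition}\label{prop:cascade}
$\cH_K\approx\cH_0$.
\end{proposition}

\subsection{Masking the Last Bits}

Two nearly identical neurons switch a small linear function on and off:
\begin{equation}\label{eq:gate}
\sigma(\ip{w+\delta e_i}{\tilde x})-\sigma(\ip{w}{\tilde x})=\delta\,\tilde x_i\,\mathbf 1\{\ip{w}{\tilde x}>0\}
\qquad\text{whenever }|\ip{w}{\tilde x}|>\delta|\tilde x_i|.
\end{equation}
For exponentially small $\delta$, the exceptional region has exponentially small probability. We use such pairs to add pseudorandom low-order bits to every coordinate of the affine piece.

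\begin{proposition}\label{prop:mask}
There is a random network $f_0$ with $\poly(d)$ neurons, whose weights lie in $2^{-4d}\Z$ and have magnitude $\poly(d)$, and a polynomial-time randomized map $\Pi:(\xi,x,z,y)\mapsto(\xi,x,\theta)$ that uses no secret, such that for every smoothed input distribution
\[
(\xi,x,\theta_{f_0}(x))\ \approx\ \Pi(\cH_K).
\]
Moreover, $|\ip{\theta}{\tilde x}-y|\le\tinyd$ whenever $x\in\B$.
\end{proposition}

\section{Pseudorandomness and Hardness of Learning}\label{sec:main}

Combining these steps gives our main result. It is an unconditional reduction, and Assumption~\ref{ass:lwe} serves only to make \eqref{eq:approx} small.

\begin{theorem}\label{thm:main}
There is a random network $f$ on $\R^d$ with $\poly(d)$ neurons, whose weights lie in $2^{-4d}\Z$ and have magnitude $\poly(d)$, and a random variable $Y$ with $|Y|\le\poly(d)$, $|\E Y|\le1$ and variance $v\in[1,4]$, such that the following holds. For every smoothed input distribution there is a source $\cQ$ of triples $(\xi,x,\theta)$, with no secret, such that:
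\begin{enumerate}
\item $(\xi,x,\theta_f(x))\approx\cQ$.
\item Under $\cQ$, with probability $1-\tinyd$, the label $\ip{\theta}{\tilde x}$ is within $\tinyd$ of a copy of $Y$ that is independent of $(\xi,x)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:learn}
Suppose Assumption~\ref{ass:lwe} holds. Let the inputs be standard Gaussian, or follow any smoothed input distribution, and let $\epsilon\ge1/\poly(d)$. For every polynomial-time learner given exact examples $(\xi,x,f(x),\nabla f(x))$, with probability $1-d^{-\omega(1)}$,
\[
\E(\hat f-f)^2\ge v-\epsilon,\qquad\text{while}\qquad \E(f-\E Y)^2\le v+\epsilon .
\]
Under the subexponential form, this extends to learners running in time $2^{d^c}$, for some $c>0$.
\end{corollary}

In particular, no polynomial-time learner reaches squared error $1/2$, although the target has constant variance. The width $k$ and the variation norm are both $\poly(d)$. The subexponential bound is therefore exponential in a power of either, which is the form of the known upper bounds. By padding with unused coordinates, polynomial-time hardness in dimension $D$ holds already with $D^{\delta}$ neurons, for any $\delta>0$.

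The polynomial bound on the weights is essential to the statement. With superpolynomial weights, two ReLUs act as a threshold gate and can compute $\sq$ on every example. Such a network has superpolynomial norm, so its hardness says nothing about balls of polynomial radius.

\section{Hardness across Input Sizes}\label{sec:sets}

We return to functions of sets. In the first setting below, a single target serves all set sizes up to a given polynomial. In the second, the points are scalars, and the difficulty comes entirely from the size of the set.

\begin{theorem}\label{thm:sets}
Suppose Assumption~\ref{ass:lwe} holds, and let $\alpha\in\{1,2\}$. In each setting below there is a random target $f^*$ on which every polynomial-time learner, given exact labels, reaches squared error $1/2$ only with negligible probability.
\begin{enumerate}
\item A set consists of $N$ independent points from $\cN(0,I_d)$, conditioned on the ball of radius $3\sqrt d$. The size $N$ has any efficiently samplable law on $\{1,\dots,N_{\max}\}$, where $N_{\max}\le\poly(d)$. The target satisfies $\|f^*\|_{\cS_1}\le\|f^*\|_{\cS_2}\le\poly(d)$.
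\item A set consists of $N$ independent uniform points in $[0,1]$, and time and probability are measured in terms of $N$. The target satisfies $\|f^*\|_{\cS_1}\le\poly(N)$.
\end{enumerate}
\end{theorem}

Polynomially many examples suffice for these targets \cite[Proposition 5.1]{ZB20}, so the obstruction is purely computational. Balls of $\cS_3$ can be learned efficiently by random features whenever the test functions can be sampled and evaluated \cite{RR08}. Hardness thus begins at the first adaptive level of the hierarchy.

\section{Conclusion}

We have shown that Gaussian inputs and exact labels do not make shallow networks tractable, on vectors or on sets, unless LWE is easy. Since the reduction treats the learner as a black box, it applies to every gradient-based method, at any polynomial width. Polynomial-time guarantees for these classes must use more about the target than a bound on its norm.

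Two cases remain outside our argument. The construction uses biases to make the ridge functions periodic, so it does not cover bias-free networks. It also uses weights on exponentially different scales, so it does not cover networks whose weights are randomly perturbed. We have not tried to optimize the polynomials.

\newpage
\appendix
\section{Omitted Proofs}

\begin{table}[h]
\centering
\caption{Summary of Notation}
\begin{tabular}{lp{10cm}}
\toprule
\textbf{Notation} & \textbf{Definition}\\
\midrule
$\theta_f(x)$ & Affine piece of the network $f$ at $x$\\
$\B$ & Ball of radius $R+3\sqrt d$ in $\R^d$\\
$\cK$ & Sign vectors with first coordinate $1$\\
$\psi,\ g,\ \ell$ & Periodic profile, with $\psi'=\ell g$\\
$\eta,\ \beta$ & $d^{-6}$ and $(1-\sqrt{1-\eta^2})/d$\\
$A_t=\rho_tB_t$ & Factor of the gradient covariance left after $t$ terms\\
$V_t$ & Value noise left after $t$ terms\\
$\approx$ & Indistinguishability of sources, as in \eqref{eq:approx}\\
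$\He_k$ & Monic Hermite polynomial for the standard Gaussian\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Proof of Proposition~\ref{prop:lwr}}

\begin{proof}
Given an LWE sample $(A,b)$, draw $a_1\in\T$ and $u\in[0,1)^{d-1}$ uniformly. Output $a=(a_1,(A+u)/q)$ and the sign $\sq(a_1+b/q)$. The vector $a$ is uniform. If $b=\ip{s'}{A}+e$ and $s=(1,s')$, then
\[
\ip{s}{a}=a_1+b/q+(\ip{s'}{u}-e)/q \pmod 1 .
\]
Since $a_1+b/q$ is uniform, the sign differs from $\sq(\ip{s}{a})$ with probability at most $4(\Delta+d)/q$. If instead $b$ is uniform, the sign is within $1/q$ of uniform given $a$. A union bound over at most $T$ samples finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:profile}}

Let $r=2d$.

\begin{lemma}\label{lem:markov}
For each $\vartheta\in(0,1]$ there is a union $E\subset[0,1]$ of at most $r$ disjoint intervals such that $\int_Eh^l\,dh=\vartheta/(l+1)$ for $0\le l<2r$.
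\end{lemma}

\begin{proof}
For $\vartheta=1$ take $E=[0,1]$. Otherwise let $m(dt)=\frac{\sin\pi\vartheta}{\pi}\big(\frac{t}{1-t}\big)^\vartheta dt$ on $(0,1)$. Beta integrals give $\int t^{k-1}m(dt)=\Gamma(k+\vartheta)/(\Gamma(\vartheta)k!)$ for all $k\ge0$. Hence
\[
\int\frac{m(dt)}t=1,\qquad 1+\int\frac{m(dt)}{z-t}=(1-1/z)^{-\vartheta}\quad(|z|>1).
\]
Let $0<b_1<\dots<b_r<1$ and $m_i>0$ be the nodes and weights of Gauss quadrature for $m$, which is exact up to degree $2r-1$. Put $Q(z)=1+\sum_im_i/(z-b_i)$.

The polynomial $\big(1-\prod_i(1-t/b_i)^2\big)/t$ has degree $2r-1$, equals $1/t$ at the nodes, and is at most $1/t$ for $t>0$. So $\sum_im_i/b_i\le1$, that is, $Q(0)\ge0$. Also $Q$ tends to $-\infty$ on the left of each node and to $+\infty$ on its right. Therefore $Q(z)=\prod_i(z-a_i)/(z-b_i)$ with $0\le a_1<b_1<\dots<a_r<b_r$.

Exactness of the quadrature gives $Q(z)=(1-1/z)^{-\vartheta}+O(z^{-2r-1})$. Taking logarithms and comparing coefficients yields $\sum_i(b_i^k-a_i^k)=\vartheta$ for $1\le k\le2r$. Take $E=\bigcup_i[a_i,b_i]$.
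\end{proof}

\begin{proof}[Proof of the proposition]
Since $r$ is even, the $r$-point Gauss--Hermite rule has nodes $\pm g_i$ with weights $p_i/2$, for $1\le i\le r/2$, where $0<g_i\le2\sqrt r\le3\sqrt d$. It matches the moments of $Z_0$ up to degree $2r-1$. Number the nodes so that $p_1g_1$ is the largest of the $p_ig_i$. The second moment is $1$, so $1/(2\sqrt r)\le\sum_ip_ig_i\le1$, and thus $r^{-3/2}\le p_1g_1\le1$.

Put $\vartheta_i=p_ig_i/(p_1g_1)$ and let $E_i$ be given by Lemma~\ref{lem:markov}, so that $E_1=[0,1]$. Consider the path that rises from height $0$ to $1$ with slope $g_1$ and returns with slope $-g_1$. For each interval $[a,b]$ of each $E_i$ with $i\ge2$, interrupt the rise at height $a$ by an excursion to height $b$ and back, with slopes $\pm g_i$. The result has $O(r^2)$ pieces and duration
\[
\ell=\sum_i\frac{2\vartheta_i}{g_i}=\frac2{p_1g_1}\in[2,\,2r^{3/2}].
\]
Let $\psi(t)$ be its height at time $\ell t$. For either sign and $l\le r$,
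\[
\int_\T\mathbf 1\{g(t)=\pm g_i\}\,\psi(t)^l\,dt=\frac1{\ell g_i}\int_{E_i}h^l\,dh=\frac{p_i}{2(l+1)} .
\]
Multiplying by $(\pm g_i)^k$ and summing gives the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}

The following lemma estimates a monomial in the secret times a mean-zero function of the phase.

\begin{lemma}\label{lem:estimate}
Let $\Phi:\T\to\R$ have mean zero and be an explicit polynomial on each of $P$ arcs partitioning $\T$, with $|\Phi|,|\Phi'|\le L$ on each arc. Let $i_1,\dots,i_n$ be indices, possibly repeated. From one sample of the rounding problem one can efficiently compute $(a,W)$, with $a$ uniform in $\T^d$ and $|W|\le(P+1)L$, such that
\[
\E[W\mid a]=\begin{cases}s_{i_1}\cdots s_{i_n}\,\Phi(\ip{s}{a})&\text{in the planted case,}\\ 0&\text{in the null case.}\end{cases}
\]
\end{lemma}

\begin{proof}
Binary expansion gives $\sum_{j\ge0}2^{-j-2}\sq(2^jt)=\frac12-t$ on $[0,1)$. The distributional derivative of this function on $\T$ is $\delta_0-1$. Since $\Phi$ has mean zero, for almost every $t$,
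\begin{equation}\label{eq:saw}
\Phi(t)=\sum_{j\ge0}2^{-j-2}\int_\T\sq\big(2^j(t-u)\big)\,d\Phi(u).
\end{equation}
Draw $j\ge0$ with probability $2^{-j-1}$. Independently, draw a pair $(u,c)$ by choosing uniformly among $P+1$ options. In $P$ of them, $u$ is an arc endpoint and $c$ is $P+1$ times the jump of $\Phi$ there. In the last, $u$ is uniform and $c=(P+1)\Phi'(u)$. Then $|c|\le2(P+1)L$, and \eqref{eq:saw} reads $\Phi(t)=\frac12\E[c\sq(2^j(t-u))]$.

Let $(a',b)$ be the given sample. Set
\[
w=-2^ju\,e_1+\tfrac14\sum_{m=1}^n(e_1-e_{i_m}),
\]
and choose $a$ uniformly among the solutions of $2^ja+w=a'$ in $\T^d$. Then $a$ is uniform and independent of $(j,u,c)$. Because $s_1=1$, we have $\ip{s}{w}=-2^ju+\frac12\#\{m:s_{i_m}=-1\}$. As $\sq(t+\frac12)=-\sq(t)$, in the planted case
\[
b=s_{i_1}\cdots s_{i_n}\,\sq\big(2^j(\ip{s}{a}-u)\big).
\]
In the null case $b$ is an independent sign. So $W=cb/2$ has the stated properties. The event $j>d$ has probability $\tinyd$, and in applications we may abort on it.
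\end{proof}

\begin{proof}[Proof of the proposition]
\emph{Expanding the density.} Take densities with respect to the product of the uniform law for $a$ and standard Gaussian laws for $z$ and $y$. Write $t=\ip{s}{a}$ and $\zeta=\ip{\bar s}{z}$. Under $\cP_s$, given $a$, we have $\zeta\sim\cN(\eta g(t),1-\eta^2)$ and $y\sim\cN(8\eta\psi(t),1)$. The component of $z$ orthogonal to $s$ is standard, and the three are independent. By Mehler's formula and the Hermite generating function, the density of $\cP_s$ is
\begin{equation}\label{eq:mehler}
\sum_{k,l\ge0}c_{kl}(y)\,\He_k(\zeta)\,\He_k(g(t))\,\psi(t)^l,\qquad
c_{kl}(y)=\frac{\eta^k(8\eta)^l\He_l(y)}{k!\,l!}.
\end{equation}
The density of $\cP_0$ is $\sum_{l\ge0}c_{0l}(y)/(l+1)$.

\emph{Truncation.} The event $\mathcal G=\{\|z\|\le3\sqrt d,\ |y|\le3\sqrt d\}$ has probability $1-\tinyd$ under $\cP_s$, $\cP_0$ and the reference law. For $|u|\le3\sqrt d$, the absolute values of the monomials of $\He_k(u)$ sum to
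\[
\E(|u|+Z_0)^k\le N_k:=(3\sqrt d+\sqrt k)^k .
\]
For $k\ge1$ we have $N_k^2\le(16dk)^k$. Hence $N_k/k!\le N_k^2/k!\le(44d)^k$ for all $k$, and on $\mathcal G$,
\begin{equation}\label{eq:terms}
|c_{kl}(y)|\,N_k^2\le(352\,d\eta)^{k+l}.
\end{equation}
Restricting both series to $k,l\le2d$ therefore changes them by $\tinyd$, uniformly on $\mathcal G$. Call the truncated series $D_s(a,z,y)$ and $D_0(y)$. By \eqref{eq:terms}, $|D_0-1|\le\frac14$ on $\mathcal G$. Their difference is
\begin{equation}\label{eq:diff}
D_s-D_0=\sum_{\substack{0\le k,l\le2d\\(k,l)\ne(0,0)}}c_{kl}(y)\,\He_k(\zeta)\,\Phi_{kl}(t),\qquad
\Phi_{kl}=\He_k(g)\,\psi^l-\frac{\mathbf 1\{k=0\}}{l+1}.
\end{equation}
By Proposition~\ref{prop:profile}, every $\Phi_{kl}$ has mean zero. It has $O(d^2)$ polynomial pieces. Since $g$ is piecewise constant and $|\psi'|=O(d^2)$, on each piece $|\Phi_{kl}|,|\Phi_{kl}'|\le O(d^2)\,2^lN_k$.

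\emph{An unbiased estimate.} Fix $(z,y)\in\mathcal G$. Substitute $\zeta=\sum_is_iz_i/\sqrt d$ in $\He_k(\zeta)$ and expand into monomials $s_{i_1}\cdots s_{i_n}$, without collecting terms. As $\|z\|_1/\sqrt d\le3\sqrt d$, the absolute values of the coefficients sum to at most $N_k$. A monomial can be sampled with probability proportional to its absolute coefficient: choose the degree $n$, then choose the indices independently with probabilities proportional to $|z_i|$.

Applying Lemma~\ref{lem:estimate} to this monomial and reweighting gives an unbiased estimate of term $(k,l)$ in \eqref{eq:diff}. By \eqref{eq:terms}, it is bounded by $O(d^4)(704\,d\eta)^{k+l}$. These bounds sum to $O(d^5\eta)\le\frac14$. Now choose $(k,l)$ with probability proportional to its bound, and reweight again. From one sample we obtain $(a,W)$, where $a$ is uniform and independent of $(z,y)$, $|W|\le\frac14$, and
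\[
\E[W\mid a,z,y]=\begin{cases}D_s-D_0&\text{in the planted case,}\\0&\text{in the null case.}\end{cases}
\]

\emph{Rejection.} Draw standard Gaussian $(z,y)$, and reject if it is outside $\mathcal G$. Otherwise compute $(a,W)$ and accept $(a,z,y)$ with probability $(D_0(y)+W)/2\in[\frac14,\frac34]$. An accepted triple has density proportional to $\mathbf 1_{\mathcal G}D_s$ in the planted case and to $\mathbf 1_{\mathcal G}D_0$ in the null case. These laws are close to $\cP_s$ and $\cP_0$, respectively. One of $d$ independent trials is accepted with probability $1-\tinyd$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cascade}}

\subsubsection{Three Probabilistic Lemmas}

\begin{lemma}\label{lem:condition}
With probability $1-\tinyd$, we have $\|B_t-I\|_{\mathrm{op}}\le\frac12$ for all $t\le K$.
\end{lemma}

\begin{proof}
We have $B_t-B_{t-1}=-\frac{\beta}{1-\beta}B_{t-1}(s^{(t)}s^{(t)\top}-I)$ and $\E[ss^\top]=I$. So $B_t$ is a martingale. Stop it when some entry of $B_t-I$ first exceeds $1/(2d)$ in absolute value. Before that time $\|B_t-I\|_{\mathrm{op}}\le\frac12$, so the entries of the stopped increments are at most $3\beta d$. By Azuma's inequality and a union bound over entries, it stops by time $K$ with probability at most
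\[
2d^2\exp\Big(-\frac1{72K\beta^2d^4}\Big)=\exp(-\Omega(d^8)).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lift}
Let $M$ be a given matrix with singular values in $[\sqrt d,\poly(d)]$. There is a polynomial-time randomized map $a\mapsto(\xi,x)$ with $Mx=a$ in $\T^d$, such that for uniform $a$ the law of $(\xi,x)$ is close to the input distribution.
\end{lemma}

\begin{proof}
Write $MG=G_1+G_2$, with independent $G_1\sim\cN(0,MM^\top-dI)$ and $G_2\sim\cN(0,dI)$. Draw $\xi$ and $G_1$. Draw $G_2$ conditionally on $G_2=a-Mx_0-G_1$ in $\T^d$, which amounts to sampling $d$ one-dimensional discrete Gaussians. Output $x=x_0+M^{-1}(G_1+G_2)$. Each coordinate of an unconditioned $G_2$, reduced modulo $1$, has density $1+2\sum_{m\ge1}e^{-2\pi^2dm^2}\cos(2\pi mt)=1\pm\tinyd$. So making the residue of $G_2$ exactly uniform changes the law by $\tinyd$.
\end{proof}

\begin{lemma}\label{lem:component}
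Let $m\ge d$, with $m\le\poly(d)$. Let $b_1,\dots,b_m\ge b>0$ and $0<\tau\le\frac b2\sqrt{m/d}$. There are an efficiently samplable $\xi$ and efficiently computable functions $X(\xi)$ and $U^*(\xi,Z_0)\in\R^m$, where $Z_0$ is an independent standard Gaussian, such that $U^*$ is close to uniform on $[0,1]^m$ and
\[
\sum_jb_jU^*_j=X(\xi)+\tau Z_0 .
\]
\end{lemma}

\begin{proof}
Let $p$ be the density of the sum of a uniform variable on $[\frac14,\frac34]$ and an independent $\cN(0,1/d)$. Then $p\le2$, and $p$ has mass $\tinyd$ outside $[0,1]$. Hence the uniform law on $[0,1]$ is close to the equal mixture of $p$ and the normalization of $(2-p)\mathbf 1_{[0,1]}$. Draw every coordinate from this mixture.

With probability $1-\tinyd$, at least $m/4$ coordinates use $p$, and we condition on this. Their Gaussian parts contribute $\ip{c}{\Gamma}$ to the weighted sum, where $\Gamma$ is a standard Gaussian vector and $\|c\|^2\ge mb^2/(4d)\ge\tau^2$. Generate $\Gamma$ as
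\[
\Gamma=\Gamma^\perp+\frac{c}{\|c\|^2}\Big(\tau Z_0+\sqrt{\|c\|^2-\tau^2}\,Z_1\Big),
\]
where $\Gamma^\perp$ is a standard Gaussian on $c^\perp$, $Z_1\sim\cN(0,1)$, and all are independent. Let $\xi$ contain all the randomness except $Z_0$.
\end{proof}

\subsubsection{The Hybrid Argument}

\begin{proof}[Proof of the proposition]
Since $K=\poly(d)$, it suffices to show $\cH_t\approx\cH_{t-1}$ uniformly in $1\le t\le K$.

Let $m=d^{13}\le K$. The first $m$ terms of $V_t$ have coefficients at least $\lambda\rho_{t-1}(1-\beta)^m\ge\lambda\rho_{t-1}/4$. By Lemma~\ref{lem:component}, the law of $V_t$ is close to that of
\[
X+\tau Z_0,\qquad \tau=\frac{\lambda\rho_{t-1}}{8\eta},
\]
where $X$ is efficiently samplable, independent of $Z_0$, and includes the remaining terms of $V_t$.

Given an instance of the rounding problem, draw $s^{(1)},\dots,s^{(t-1)}$ ourselves. Abort if $\|B_{t-1}-I\|_{\mathrm{op}}>\frac12$, which has probability $\tinyd$ by Lemma~\ref{lem:condition}. To produce a sample, obtain $(a,z,y)$ from Proposition~\ref{prop:step}. Lift $a$ to $(\xi,x)$ by Lemma~\ref{lem:lift} with $M=\omega B_{t-1}^\top$, draw a fresh $X$, and output
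\[
\Big(\xi,\ x,\ \ \sum_{j<t}\nabla F_j(x)+A_{t-1}z,\ \ \sum_{j<t}F_j(x)+\tau y+X\Big).
\]

Suppose $(a,z,y)\sim\cP_s$, and set $s^{(t)}=s$. Then $\ip{s}{a}=\omega\ip{B_{t-1}s}{x}$ modulo $1$. By \eqref{eq:ridge} and the choice of $\lambda$, we have $\nabla F_t(x)=\eta\,g(\ip{s}{a})A_{t-1}\bar s$. Hence
\[
A_{t-1}z=\nabla F_t(x)+A_tZ,\qquad \tau y+X=F_t(x)+X+\tau Z_0,
\]
and the output is close to a sample of $\cH_t$.

Suppose instead $(a,z,y)\sim\cP_0$. Then $(z,y)$ is independent of $(\xi,x)$, and
\[
A_{t-1}z=A_{t-1}Z,\qquad \tau y+X=\lambda\rho_{t-1}U+X+\tau Z_0 .
\]
So the output is close to a sample of $\cH_{t-1}$. A time-$T$ algorithm reads at most $T$ samples, and its advantage is therefore at most $\Adv(\poly(d,T))+T\,\tinyd$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mask}}

\begin{proof}
We will use the following consequence of $x=x_0+G$. If the first $d$ coordinates of $w$ have norm at least $1$, then
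\begin{equation}\label{eq:anti}
\Pr\big(|\ip{w}{\tilde x}|\le u\big)\le u .
\end{equation}
We work on the event of Lemma~\ref{lem:condition}, and set $f_0=0$ outside it.

\emph{A finite network.} On $\B$, the argument of $\psi$ in \eqref{eq:ridge} lies in $(-L,L)$ for an integer $L=\poly(d)$. Since $\psi(-L)=0$, on this interval $\psi$ is a linear combination of $O(Ld^2)$ shifted ReLUs with coefficients $O(d^2)$. So $F=\sum_tF_t$ agrees on $\B$ with a network of polynomial size and weights. The first $d$ coordinates of each of its weight vectors are some $\omega B_{t-1}s^{(t)}$, of norm at least $d$.

Round all these weights to multiples of $2^{-2d}$, and call the result $F^\circ$. Its affine pieces lie in the grid $\mathcal L=2^{-4d}\Z^{d+1}$. By \eqref{eq:anti}, with probability $1-\tinyd$ we have $x\in\B$ and no neuron changes its activation at $x$. On that event,
\begin{equation}\label{eq:round}
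\|\theta_{F^\circ}(x)-\theta_F(x)\|_1\le\poly(d)\,2^{-2d}.
\end{equation}

\emph{The mask.} For $1\le i\le d+1$ and $d<j\le4d$, draw an independent secret $s^{ij}\in\cK$ and put
\[
\varepsilon_{ij}(x)=\tfrac12\big(1-\sq(d\ip{s^{ij}}{x})\big)\in\{0,1\}.
\]
For a sufficiently large even integer $L'=\poly(d)$ and almost all $x\in\B$,
\[
\varepsilon_{ij}(x)=\sum_{m=-L'+1}^{L'}(-1)^{m+1}\,\mathbf 1\{\ip{w_{ijm}}{\tilde x}>0\},\qquad w_{ijm}=(d\,s^{ij},-m/2).
\]
Define
\[
f_0(x)=F^\circ(x)+\sum_{i,j,m}(-1)^{m+1}\Big[\sigma\big(\ip{w_{ijm}+2^{-j}e_i}{\tilde x}\big)-\sigma\big(\ip{w_{ijm}}{\tilde x}\big)\Big].
\]
This network has the stated size and weights. By \eqref{eq:gate} and \eqref{eq:anti}, with probability $1-\tinyd$ the two neurons in every pair have the same activation at $x$, and
\[
\theta_{f_0}(x)=\theta_{F^\circ}(x)+\sum_{i,j}2^{-j}\varepsilon_{ij}(x)\,e_i .
\]

Replace the $3d(d+1)$ bits $\varepsilon_{ij}(x)$ by fresh uniform bits, one at a time. Each replacement is an instance of the rounding problem. Indeed, given $(a,b)$, we lift $a$ to $(\xi,x)$ by Lemma~\ref{lem:lift} with $M=dI$, use $(1-b)/2$ as the bit in question, and compute everything else from secrets that we draw ourselves. Therefore
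\begin{equation}\label{eq:masked}
(\xi,x,\theta_{f_0}(x))\ \approx\ (\xi,x,\theta_{F^\circ}(x)+\Xi),
\end{equation}
where $\Xi$ is fresh and uniform on $\mathcal L\cap[0,2^{-d})^{d+1}$.

\emph{The map $\Pi$.} Given $(\xi,x,z,y)$, let $\theta'$ be a nearest point of $\mathcal L$ to $(z,\,y-\ip{z}{x})$, and output $\theta=\theta'+\Xi$. For $x\in\B$ we have $|\ip{\theta}{\tilde x}-y|\le\poly(d)2^{-d}$.

In $\cH_K$, both $\|A_KZ\|$ and $V_K$ are at most $\poly(d)2^{-2d}$ with probability $1-\tinyd$. Together with \eqref{eq:round}, this gives $\|\theta'-\theta_{F^\circ}(x)\|_1\le\poly(d)2^{-2d}$ with probability $1-\tinyd$. Translating $\Xi$ by a vector $u\in\mathcal L$ changes its law by at most $2^d\|u\|_1$ in total variation. So for every choice of the secrets in our event, a sample of $\Pi(\cH_K)$ is close to a sample of the right side of \eqref{eq:masked}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:learn}}

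\begin{proof}[Proof of the theorem]
Propositions~\ref{prop:mask} and~\ref{prop:cascade} give
\[
(\xi,x,\theta_{f_0}(x))\approx\Pi(\cH_K)\approx\Pi(\cH_0).
\]
The last source has no secret. For $x\in\B$, its label is within $\tinyd$ of $V_0$, which is independent of $(\xi,x)$. We have $0\le V_0\le\lambda/\beta$ and
\[
\frac1{\poly(d)}\le\frac{\lambda^2}{12}\le\operatorname{Var}V_0\le\frac{\lambda^2}{12\beta}\le1 .
\]
Choose a power of two $1\le\Lambda\le\poly(d)$ with $\operatorname{Var}(\Lambda V_0)\in[1,4]$, and let $n=\lfloor\Lambda\E V_0\rfloor$. Set $f=\Lambda f_0-n\,\sigma(1)$ and $Y=\Lambda V_0-n$. Obtain $\cQ$ from $\Pi(\cH_0)$ by the corresponding map $\theta\mapsto\Lambda\theta-ne_{d+1}$.
\end{proof}

\begin{proof}[Proof of the corollary]
Let $L=\poly(d)$ bound both $|Y|$ and $\sup_{\B}|f|$, and use the truncated loss $\min\{(\hat y-y)^2,4L^2\}$. Consider the following test on triples $(\xi,x,\theta)$. Run the learner on the corresponding labels and gradients. Then estimate the truncated loss of its predictor to within $\epsilon/4$ on $\poly(d)$ fresh samples. By Hoeffding's inequality, the estimate fails with probability $\tinyd$. Accept if it is below $v-\epsilon/2$.

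Against $Y$, the truncated loss of any number is at least the squared loss of its projection onto $[-L,L]$, whose mean is at least $v$. So under $\cQ$ every predictor has truncated loss at least $v-\tinyd$, and the test accepts with probability $\tinyd$. On examples of $f$, the test accepts whenever $\E(\hat f-f)^2<v-\epsilon$ and the estimate is accurate. By Theorem~\ref{thm:main}, the probability that $\E(\hat f-f)^2<v-\epsilon$ is thus bounded by an expression of the form \eqref{eq:approx}.

The constant predictor $\E Y$ has truncated loss $v\pm\tinyd$ under $\cQ$. On examples of $f$, its squared and truncated losses agree on $\B$. Their means differ by $\tinyd$, since $|f(x)|\le\poly(d)\|\tilde x\|$ and $G$ has Gaussian tails. Estimating this loss bounds the probability that $\E(f-\E Y)^2>v+\epsilon$ in the same way.

Finally, apply Proposition~\ref{prop:lwr}. For polynomial $T$, taking $c$ arbitrarily large in Assumption~\ref{ass:lwe} shows that \eqref{eq:approx} is $d^{-\omega(1)}$. Under the subexponential form with exponent $c$, the same holds for $T=2^{d^{c'}}$ and any $c'<\min(c,1)$.
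\end{proof}

\subsection{Proof of Theorem~\ref{thm:sets}}

In each setting we exhibit a feature map $x(\mu)$, affine in $\mu$, and put $f^*(\mu)=f(x(\mu))$ with $f$ from Theorem~\ref{thm:main}. We show that the joint law of the set and its features is close to one in which $(\xi,x)$ is a smoothed input and the set is an efficiently computable function of $(\xi,x)$.

This suffices. A learner for $f^*$ can then be run on examples of $f$. Since $|f^*|\le\poly(d)$, we may clip its predictor to that range without increasing the error. Squared error $1/2$ for $f^*$ then gives error $1/2+\tinyd$ for $f$. By Corollary~\ref{cor:learn} with $\epsilon=1/4$, this has negligible probability.

\subsubsection{Gaussian Sets}

\begin{proof}
Let $x(\mu)=\sqrt{N_{\max}}\int u\,\mu(du)$. Removing the conditioning on the ball changes the law of the set by $\tinyd$. Then, given $N$, the vector $x$ has law $\cN(0,\frac{N_{\max}}{N}I)$ and is independent of the centered points. Write $x=x_0+G$ with $x_0\sim\cN(0,(\frac{N_{\max}}{N}-1)I)$. We may condition on $\|x_0\|\le3\sqrt{dN_{\max}}$ at a further cost of $\tinyd$. Let $\xi$ consist of $N$, $x_0$ and the centered points. The set is recovered from $(\xi,x)$ by adding $x/\sqrt{N_{\max}}$ to the centered points.

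It remains to bound the norm. We have $f^*=\sum_jc_j\sigma(\ip{\phi_j}{\cdot})$, where each test function has the form $\phi(u)=\ip{b}{\tilde u}$ with $\|b\|\le\poly(d)$. Let $n=d+1$. For $\alpha=1$, take the density $p(w)=2n\ip{b}{w}$. For $\alpha=2$, write $\phi(u)=\tilde u^\top Q\tilde u$ with $Q=(be_n^\top+e_nb^\top)/(2\varrho)$, and take $p(w)=n(n+2)\,w^\top Qw-n\operatorname{tr}Q$. In both cases, parity gives
\[
\int\sigma(\ip{w}{\tilde u})^\alpha p(w)\,\kappa(dw)=\frac12\int\ip{w}{\tilde u}^\alpha p(w)\,\kappa(dw)=\phi(u).
\]
The last step uses the spherical moments
\[
\int ww^\top d\kappa=\frac In,\qquad
\int\ip{w}{\tilde u}^2\,w^\top Qw\,d\kappa=\frac{\|\tilde u\|^2\operatorname{tr}Q+2\,\tilde u^\top Q\tilde u}{n(n+2)} .
\]
Hence $\gamma_2(\phi_j)\le\poly(d)$, and \eqref{eq:norm} gives $\|f^*\|_{\cS_2}\le\poly(d)$. The $\cS_1$ norm is no larger, because $\gamma_1\le\gamma_2$.
\end{proof}

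\subsubsection{Sets of Uniform Scalars}

\begin{proof}
Let $d=\lfloor\sqrt{N/6}\rfloor$. Divide $[0,1]$ into $d$ blocks, each made of three cells of length $h=1/(3d)$. If the cells of block $i$ have endpoints $t_0<t_1<t_2<t_3$, put
\[
\phi_i(u)=\begin{cases}
\big[\sigma(u-t_1)-\sigma(u-t_2)\big]/h,&\alpha=1,\\[2pt]
\big[\sigma(u-t_0)^2-\sigma(u-t_1)^2-\sigma(u-t_2)^2+\sigma(u-t_3)^2\big]/(2h^2),&\alpha=2 .
\end{cases}
\]
This function is constant on either side of block $i$, and affine with slope $1/h$ on its middle cell. Both $\phi_i$ and the constant function have $\gamma_1$ norm $\poly(d)$. With $x_i(\mu)=2N\ip{\phi_i}{\mu}$, the bound \eqref{eq:norm} gives $\|f^*\|_{\cS_1}\le\poly(N)$.

Reveal the cell of every point, and the position of every point that is not in a middle cell. The number $m_i$ of points in the middle cell of block $i$ has mean at least $2d$. So with probability $1-\tinyd$, every $m_i$ is at least $d$. Given the revealed data,
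\[
x_i=\text{const}+2\sum_{j=1}^{m_i}U_{ij},
\]
where the relative positions $U_{ij}$ are independent and uniform on $[0,1]$.

Apply Lemma~\ref{lem:component} to each $i$, with $b=2$ and $\tau=1$. Up to total variation $\tinyd$, we obtain $x=x_0(\xi)+G$ with $G\sim\cN(0,I_d)$ independent of $\xi$, where $\xi$ includes the revealed data. All the points are efficiently computable from $\xi$ and $G=x-x_0(\xi)$. Since $\|x(\mu)\|\le\poly(d)$ for every $\mu$, we have $\|x_0\|\le\poly(d)$ with probability $1-\tinyd$. Conditioning on this event gives a smoothed input distribution.
\end{proof}

\end{document}
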